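# The Price of Predictable Probes in Learning a Gaussian Mixture Model under Unknown but Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*— Clustering algorithms of SPSA type withstand unknown but bounded disturbances if the disturbance is independent of the random test perturbation. This paper determines what is lost when that independence is dropped, or when the algorithm is deterministic. The data come from a mixture of $k$ unit-covariance Gaussians in $\mathbb R^d$ with centers in a fixed ball. Each point is seen only through disturbed squared distances to a fixed number of probes, chosen simultaneously in that ball. The disturbance may depend on the probes and on the past, but not on the current point. We show that the mixture can still be learned to any accuracy, at any noise level and without separation of the clusters. For fixed $k$ and a fixed positive noise level, we find the logarithm of the sample complexity up to a factor $1+o(1)$. For $k\ge2$ and a fixed small error, the complexity is $d^{(1+o(1))\ln d/\ln\ln d}$, whereas it is polynomial in $d$ when the perturbation is hidden from the disturbance.**

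***Index Terms*— Gaussian mixture model, lower bound, randomized algorithm, sample complexity, unknown but bounded disturbances.**

## I. Introduction

A learning system often sees its data only through measured values of a penalty function, and the measurement errors need not average out. A standard remedy is to choose the measurement points at random, so that the errors cannot follow them. It is natural to ask whether this remedy is necessary, and how much it saves.

Random test perturbations entered stochastic approximation through the work of Polyak and Tsybakov [1], Granichin [2], and Spall [3], who introduced simultaneous perturbation stochastic approximation (SPSA). Such methods tolerate biased noise that is independent of the perturbation [2], [4]. Errors that depend on the query behave differently. In convex optimization they can be tolerated only below a level that vanishes with the required accuracy [5], [6]. Loginov et al. [7] recently located this level for smooth strongly convex functions, up to logarithms. Separations between deterministic and randomized methods in nonconvex optimization appear in [8], [9].

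Boiarov, Granichin and Hou [10] applied SPSA to clustering of a Gaussian mixture model (GMM) from disturbed penalty values; see also [11]. Their convergence theorem needs a penalty gap between clusters of more than twice the noise bound. It also needs a disturbance that is independent of both the current data point and the current perturbation.

For directly observed data, separation is not needed to estimate a mixture. The optimal Wasserstein rate on the line is $N^{-1/(4k-2)}$ [12], [13]. Doss, Wu, Yang and Zhou [14] proved the rate $(d/N)^{1/4}+N^{-1/(4k-2)}$ in $\mathbb R^d$ for $k\ge2$. Analytic continuation has been used to remove noise of incompletely known law in [15], [16], under other assumptions.

In this paper we take the $k$-means setting of [10], with unit covariances, Euclidean penalties and bounded probes. We keep only the independence of the disturbance from the current data point. There is then no noise threshold: a deterministic algorithm reaches any accuracy. However, every algorithm that takes a fixed number of simultaneous measurements per point needs superpolynomially many points in the dimension. The two bounds match, including the constant in the exponent. We know of no earlier consistency result or superpolynomial lower bound for this model.

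The proofs borrow three ideas: the dimension reduction of [14], a hidden random direction as in [5], [6], and moment matching as in [13], [17]. The new ingredients are Lemmas 2 and 3, which determine how closely a bounded disturbance can imitate a change of the centers.

Section II describes the model. Section III gives the algorithm and the theorems, Section IV gives examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Statement

Write $1..k$ for $\{1,\ldots,k\}$. Integers $k,m\ge1$ and numbers $R,c_v>0$ are fixed and known. The letter $C$ denotes positive constants that depend only on them and may change from line to line. Let $\mathbb B\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin.

### A. Gaussian Mixture Model

A probability measure is *$k$-atomic* if it is supported on at most $k$ points. The unknown is a $k$-atomic measure $\pi=\sum_ip_i\delta_{\mu_i}$ on $\mathbb B$. The data $x^1,x^2,\ldots$ are independent with law $\sum_ip_i\mathcal N(\mu_i,I_d)$.

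The error of an estimate $\widehat\pi$ is the Wasserstein distance $W_1(\widehat\pi,\pi)$, that is, the least value of $E\|\widehat\mu-\mu\|$ over couplings of $\widehat\mu\sim\widehat\pi$ and $\mu\sim\pi$.

### B. Measurements and Disturbances

Let $\mathscr F^{n-1}$ be the $\sigma$-algebra generated by everything before step $n$. At step $n$ the algorithm draws a random input $\Delta^n$ independent of $\mathscr F^{n-1}$. Using its random inputs and earlier answers, it chooses *probes* $\theta^n_1,\ldots,\theta^n_m\in\mathbb B$. It does not see $x^n$, and it receives

$$y_j^n=\|x^n-\theta_j^n\|^2+v_j^n,\qquad j\in1..m. \tag{1}$$

SPSA clustering [10] with identity matrices fits this scheme with $m=3k$, provided its probes stay in $\mathbb B$. The probes are the current centroids and their two perturbed copies.

Put $\mathbf v^n=(v_1^n,\ldots,v_m^n)$. We consider three assumptions.

**As1.** $|v_j^n|\le c_v$ for all $n$ and $j$.

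**As2.** $x^n$ is independent of $(\mathscr F^{n-1},\Delta^n,\mathbf v^n)$.

**As3.** $\Delta^n$ is independent of $(\mathscr F^{n-1},\mathbf v^n)$.

As2–3 correspond to condition (2) of [10, Theorem 1]. That paper also asks that random noise not depend on the chosen parameters, which we do not require. In particular, a disturbance may use the past to anticipate the probes of a deterministic algorithm.

An algorithm is *$\varepsilon$-accurate* if $W_1(\widehat\pi,\pi)\le\varepsilon$ with probability at least $3/4$, for every $\pi$ and every admissible disturbance. We denote the least number of steps of an $\varepsilon$-accurate algorithm by

- $N_{\rm rand}$ for arbitrary algorithms under As1–3;
- $N_\star$ for arbitrary algorithms under As1–2;
- $N_{\rm det}$ for deterministic algorithms under As1–3.

As3 is void for deterministic algorithms, so $N_{\rm rand}\le N_\star\le N_{\rm det}$.

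## III. Learning without a Hidden Perturbation

For probability measures $\rho$ on $[0,4R^2]$ and $\nu$ on $[-c_v,c_v]$, put

$$P_\rho(z)=\int e^{\lambda z}\rho(d\lambda),\qquad V_\nu(s)=\int e^{sv}\nu(dv),\qquad z(s)=\frac{s}{1-2s}.$$

Let $A_j(\rho,\nu)$ be the coefficient of $s^j$ in $P_\rho(z(s))V_\nu(s)$. Define polynomials $a_j$ by

$$\sum_{j\ge0}a_j(y)s^j=e^{sy}(1-2s)^{d/2}.$$

For a probe $\theta$, let $\rho_\theta$ be the law of $\|\mu-\theta\|^2$ under $\mu\sim\pi$.

**Lemma 1.** Let $y=\|x-\theta\|^2+v$, where $x$ is drawn from the mixture, and $\theta\in\mathbb B$ and $|v|\le c_v$ are fixed. Then for $0\le j<L$,

$$Ea_j(y)=A_j(\rho_\theta,\delta_v),\qquad Ea_j(y)^2\le C^L\max\{1,d/L\}^L.$$

*Proof:* Gaussian integration gives $Ee^{sy}=(1-2s)^{-d/2}P_{\rho_\theta}(z(s))e^{sv}$, which proves the equality. For $|s|=r\le1/8$ the same formula gives

$$E\big|e^{sy}(1-2s)^{d/2}\big|^2\le C\Big(1+\frac{4r^2}{1-4\operatorname{Re}s}\Big)^{d/2}\le Ce^{4r^2d}.$$

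By Parseval's identity, $Ea_j(y)^2\le Cr^{-2j}e^{4r^2d}$. Take $r^2=\min\{1,L/d\}/64$. ■

The factor $V_\nu$ is entire, while $P_\rho(z(s))$ carries the centers in its singularity at $s=1/2$. The next lemma uses this difference to separate the two factors from finitely many coefficients.

**Lemma 2.** Let $0<\gamma<1/2$, and let $L$ be large enough in terms of $\gamma,k,R,c_v$. If $\rho,\rho'$ are $k$-atomic and $|A_j(\rho,\nu)-A_j(\rho',\nu')|\le L^{-L}$ for all $j<L$, then

$$\max_{j<2k}\Big|\int\lambda^j\,d(\rho'-\rho)\Big|\le L^{-(1-\gamma)L}.$$

For a unit vector $u$, put $M_j(u)=\int\langle u,\mu\rangle^jd\pi$. Fix a set $\mathcal T\subset[-R,R]$ of $2k$ points. A Vandermonde system gives weights $\mathcal K_j(t)$ such that, for $0\le i,j<2k$,

$$\sum_{t\in\mathcal T}\mathcal K_j(t)t^i=(-2)^{-j}\mathbf 1_{\{i=j\}}. \tag{2}$$

Since $\|\mu-tu\|^2-t^2=\|\mu\|^2-2t\langle u,\mu\rangle$, we have

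$$M_j(u)=\sum_{t\in\mathcal T}\mathcal K_j(t)\int(\lambda-t^2)^j\rho_{tu}(d\lambda),\qquad j<2k. \tag{3}$$

Put $k'=\min\{k,d\}$. Fix a finite set $\mathcal U$ of unit vectors in $\mathbb R^{k'}$ on which no nonzero homogeneous polynomial of degree below $2k$ vanishes identically.

**Algorithm 1** (deterministic, one probe per point)

**Input:** degree $L$, block length $n_0$. **Output:** $\widehat\pi$.

1. *Subroutine for a probe $\theta$:* Use $\theta$ on $n_0$ new points. Let $\widehat a_j$ be the average of $a_j(y^n)$ over them. Choose a $k$-atomic $\widehat\rho_\theta$ and a measure $\widehat\nu$ that minimize $\max_{j<L}|\widehat a_j-A_j(\widehat\rho_\theta,\widehat\nu)|$.
2. *Subroutine for a direction $u$:* Apply step 1 to $tu$ for each $t\in\mathcal T$. Compute $\widehat M_j(u)$ from (3), with $\widehat\rho_{tu}$ in place of $\rho_{tu}$.
3. *One cluster:* If $k=1$, return the point mass at $(\widehat M_1(e_1),\ldots,\widehat M_1(e_d))$.
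4. *Subspace:* Otherwise, use $\widehat M_2$ at the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$, to form a symmetric estimate $\widehat\Sigma$ of $\Sigma=\int\mu\mu^{\rm T}d\pi$. Identify the span of its $k'$ leading eigenvectors with $\mathbb R^{k'}$.
5. *Fitting:* Return a $k$-atomic measure on $\mathbb B\cap\mathbb R^{k'}$ whose moments are closest, in the maximum norm, to $\widehat M_j(u)$ for $u\in\mathcal U$ and $j<2k$.

Put $\kappa=\min\{k,2\}$ and

$$h=\max\Big\{\kappa\ln\frac{\sqrt d}{\varepsilon},\ (2k-1)\ln\frac1\varepsilon\Big\},\qquad \Psi=h\Big(1+\max\Big\{1,\frac{\ln d}{\ln h}\Big\}\Big).$$

**Theorem 1.** Fix $k,m\ge1$ and $R,c_v>0$. As $h\to\infty$, uniformly over $d\ge1$ and $0<\varepsilon\le R/(6k)$,

$$\ln N_\star=(1+o(1))\Psi,\qquad \ln N_{\rm det}=(1+o(1))\Psi. \tag{4}$$

Algorithm 1 attains the upper bound. In particular, for fixed $\varepsilon$ and $d\to\infty$, both complexities equal

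$$\exp\Big(\Big(\frac\kappa2+o(1)\Big)\frac{\ln^2d}{\ln\ln d}\Big).$$

For comparison, the kernel randomization of [1], [2] gives a polynomial bound. We do not optimize its exponent.

**Theorem 2.** In the same range, for large $h$, $N_{\rm rand}\le Cd^{2k+3}e^{2h}$.

Lemma 2 and both theorems are proved in the Appendix. We note the following features of Theorem 1.

- The leading term does not depend on $c_v$, $R$ or $m$. An arbitrarily small fixed noise level has the full effect.
- The disturbances in the lower bound have no memory. Their law depends only on the true mixture and the current probes.
- A constant separation does not help. For $k\ge2$ and fixed $\varepsilon$, the hard mixtures have two equally weighted centers at distance $4\varepsilon$. This can be any constant if $R$ is large enough.
- The theorem counts data points, not arithmetic operations. Lemma 2 is proved by compactness, so the $o(1)$ in the upper bound is not explicit.

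## IV. Examples

First let $k=1$ and $\|\mu\|\le\min\{R,c_v/(3R)\}$. The disturbance $v=2\langle\theta,\mu\rangle-\|\mu\|^2$ satisfies As1–2. It makes the mean answer equal to $d+\|\theta\|^2$, whatever $\mu$ is. Thus the measured mean risk says nothing about the center, which is the obstruction familiar from [5]–[7]. Algorithm 1 avoids it by using about $h/\ln h$ moments of the answers.

Table I specializes the theorems to three regimes. The column for directly observed data gives the orders that correspond to the rate in [14].

TABLE I: Number of data points for fixed $k\ge2$

| Regime | Direct data | $N_{\rm rand}$, upper bound | $N_\star$ and $N_{\rm det}$ |
|---|---|---|---|
| $d$ fixed, $\varepsilon\to0$ | $\varepsilon^{-(4k-2)}$ | $C_d\,\varepsilon^{-(4k-2)}$ | $\varepsilon^{-(4k-2)+o(1)}$ |
| $d=\lceil\ln^a(1/\varepsilon)\rceil$, $a\ge1$, $\varepsilon\to0$ | $\varepsilon^{-(4k-2)}$ | $\varepsilon^{-(4k-2)+o(1)}$ | $\varepsilon^{-(2k-1)(1+a)+o(1)}$ |
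| $\varepsilon$ fixed, $d\to\infty$ | $d$ | $C_\varepsilon\, d^{2k+5}$ | $d^{(1+o(1))\ln d/\ln\ln d}$ |

In fixed dimension, hiding the perturbation does not change the exponent. It does change the exponent as soon as $d=\ln^a(1/\varepsilon)$ with $a>1$.

## V. Conclusion

In model (1), independence of the disturbance from the test perturbation is unnecessary for consistency but necessary for polynomial sample complexity. Formula (4) gives the cost of dropping it. We have not treated unknown covariances, penalties with several Mahalanobis matrices, sequential probing of one point, or values of $m$ and $R$ that grow with $d$.

## VI. Appendix

### (1) Proof of Lemma 2

Suppose the lemma fails along a sequence $L\to\infty$. All objects below depend on $L$, and

$$\eta:=\max_{j<2k}\Big|\int\lambda^jd(\rho'-\rho)\Big|>L^{-(1-\gamma)L}.$$

The function $D=(P_{\rho'}-P_\rho)/\eta$ solves an equation $\prod_{i=1}^{2k}(\partial_z-\lambda_i)D=0$ with $\lambda_i\in[0,4R^2]$. Also $D(0)=0$ and $\max_{j<2k}|D^{(j)}(0)|=1$.

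Pass to a subsequence along which the roots $\lambda_i$, these initial values, and the measures $\rho,\nu'$ converge. Then $D\to D_\infty$, $P_\rho\to P_\infty$ and $V_{\nu'}\to V_\infty$ locally uniformly. The limits include two finite sums,

$$D_\infty(z)=\sum_\lambda Q_\lambda(z)e^{\lambda z}\not\equiv0,\qquad P_\infty(z)=\sum_\lambda p_\lambda e^{\lambda z},$$

where the $Q_\lambda$ are polynomials and $(p_\lambda)$ is a probability vector. Moreover, $D_\infty(0)=0$ and $V_\infty(1/2)>0$.

*A gap in the coefficients.* Put $G=(V_\nu-V_{\nu'})/\eta=\sum_jG_js^j$, and abbreviate $z=z(s)$. The function

$$D(z)V_{\nu'}-P_\rho(z)G=\big(P_{\rho'}(z)V_{\nu'}-P_\rho(z)V_\nu\big)/\eta \tag{5}$$

has Taylor coefficients of modulus at most $L^{-\gamma L}$ in orders below $L$. On a fixed disc about $s=0$, we have $|P_\rho(z)|\ge1/2$ and $|D(z)V_{\nu'}|\le C$. Solving (5) for $G$ modulo $s^L$ and applying Cauchy's estimate gives $|G_j|\le C^L$ for $j<L$.

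Let $K=\lceil(1-\gamma/2)L\rceil$. For $K\le j<L$, the bounded supports give the stronger estimate

$$|G_j|\le\frac{2c_v^j}{j!\,\eta}\le C^LL^{-\gamma L/2}.$$

Put $G^\flat=\sum_{j<K}G_js^j$ and $\Phi=D(z)V_{\nu'}-P_\rho(z)G^\flat$. Then $\Phi$ is the sum of (5) and $P_\rho(z)(G-G^\flat)$. Its coefficients in orders below $L$ are therefore at most $C^LL^{-\gamma L/2}$. Hence its Taylor polynomial $\Phi^\flat$ of degree $L-1$ tends to zero uniformly on bounded sets.

*Continuation around the singularity.* We use the gap in the manner of Ostrowski's overconvergence theorem. Put $S=\lfloor(L-K)/2\rfloor$, so that $S\ge\gamma L/5$ for large $L$. The function

$$(\Phi-\Phi^\flat)(s)\,(1-2s)^Ss^{-L}$$

is analytic for $s\ne1/2$. Fix $r\ge2$.

- On the circle $|1-2s|=1/r$, we have $1/4\le|s|\le1$ and $|G^\flat|\le C^L$.
- On the circle $|1-2s|=r$, we have $r/4\le|s|\le r$ and $|G^\flat|\le C^Lr^K$.

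Since $K+S-L\le-S$, the function is at most $C_rC^Lr^{-S}$ on both circles. Here $C_r$ does not depend on $L$, and $C$ does not depend on $r$. The maximum principle gives

$$|\Phi-\Phi^\flat|\le C_r(2C)^Lr^{-S}\qquad\text{for }1/2\le|1-2s|\le1.$$

Choose $r$ with $r^{\gamma/5}>2C$. Then $\Phi\to0$ uniformly on this annulus.

*The contradiction.* Take a circle $|1-2s|=r_0\in(1/2,1)$ on which $P_\infty(z(s))$ has no zero. The polynomials $G^\flat$ converge uniformly on it. Hence they converge inside it to an analytic function $G_\infty$. By the identity theorem,

$$D_\infty(z(s))V_\infty(s)=P_\infty(z(s))G_\infty(s),\qquad 0<|1-2s|<r_0.$$

Since $V_\infty(1/2)>0$, the meromorphic function $\mathcal R=D_\infty/P_\infty$ has a finite limit as $z\to\infty$. It is therefore rational.

Distinct exponentials are linearly independent over the rational functions, so $Q_\lambda=p_\lambda\mathcal R$ for every $\lambda$. Some $p_\lambda$ is positive, so $\mathcal R$ is a polynomial. Being bounded at infinity, it is constant. As $\mathcal R(0)=0$, we get $D_\infty\equiv0$, a contradiction. ■

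### (2) Upper bound in Theorem 1

We use two published facts.

- If two $k$-atomic measures on $[-1,1]$ have moments of orders $1..2k-1$ within $\eta$ of each other, then their $W_1$ distance is $O(k\eta^{1/(2k-1)})$ [13, Sec. 3].
- For $k$-atomic measures on $\mathbb R^{k'}$, the distance $W_1$ is at most $k^2\sqrt{k'}$ times the largest $W_1$ distance between their projections on a line [14, Lemma 3.1].

Suppose all estimates $\widehat M_j(u)$ in Algorithm 1 have error at most $\eta$. For $k=1$, the final error is at most $\sqrt d\,\eta$.

For $k\ge2$, we have $\|\widehat\Sigma-\Sigma\|_{\rm op}\le Cd\eta$. Let $\widehat\Pi$ be the projector chosen in step 4. Let $\Pi_0$ be an orthogonal projector of rank $k'$ whose range contains the centers. Since $\operatorname{tr}\widehat\Pi\widehat\Sigma\ge\operatorname{tr}\Pi_0\widehat\Sigma$,

$$\int\|\mu-\widehat\Pi\mu\|^2d\pi=\operatorname{tr}(\Pi_0-\widehat\Pi)\Sigma\le2k\|\widehat\Sigma-\Sigma\|_{\rm op}\le Cd\eta.$$

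The projection of $\pi$ is a candidate in step 5. So its moments and those of $\widehat\pi$ differ by at most $2\eta$ in the directions of $\mathcal U$. By equivalence of norms on homogeneous polynomials, they differ by at most $C\eta$ in all directions of $\mathbb R^{k'}$. The two facts now give

$$W_1(\widehat\pi,\pi)\le C\big(\sqrt{d\eta}+\eta^{1/(2k-1)}\big).$$

Thus $\eta=e^{-h}/C$ suffices for every $k$.

Fix $\gamma\in(0,1/2)$ and take

$$L=\lceil(1+3\gamma)h/\ln h\rceil,\qquad n_0=\big\lceil d^2C^LL^{2L}\max\{1,d/L\}^L\big\rceil.$$

Consider a block with probe $\theta$, and let $\nu$ be the empirical law of its disturbances. By As2 and Lemma 1, $\widehat a_j-A_j(\rho_\theta,\nu)$ is an average of $n_0$ martingale differences, whose second moments obey the bound of Lemma 1.

There are at most $Cd^2$ blocks. If the constant in $n_0$ is large, Chebyshev's inequality shows that, with probability at least $3/4$, these averages are at most $L^{-L}/2$ in modulus for all blocks and all $j<L$.

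On this event, Lemma 2 applies to $(\rho_\theta,\nu)$ and $(\widehat\rho_\theta,\widehat\nu)$. By (3), each $\widehat M_j(u)$ then has error at most $CL^{-(1-\gamma)L}$. This is $o(e^{-h})$ because $(1-\gamma)(1+3\gamma)>1$. Consequently,

$$\ln N_{\rm det}\le4\ln d+CL+L\ln L+L\ln\max\{L,d\}=(1+3\gamma+o(1))\Psi.$$

Since $\gamma$ is arbitrary, the upper bound follows. ■

### (3) A masking disturbance

In this part $h\to\infty$ and $h\ln h\le d\le e^{3h}$. Put

$$L=\lfloor h/\ln h\rfloor,\qquad\Lambda=L\ln(Ld),\qquad J=\lceil h^2\rceil,\qquad\eta=e^{-h+\sqrt h}.$$

For every fixed $C$,

$$\Lambda=o(d),\qquad\Lambda=o(h^2),\qquad\ln d=o(\Lambda),\qquad\eta(CL)^Lh^C\to0. \tag{6}$$

The last relation holds because $L\ln(CL)\le h-h(\ln\ln h-\ln C)/\ln h$.

Given the probes, a fixed measurable rule selects an $m$-dimensional subspace $\mathcal E$ containing them, together with an orthonormal basis. Identify $\mathcal E$ with $\mathbb R^m$. Let $\Pi$ be the orthogonal projector on $\mathcal E$, and put $Y=(\|x\|^2,\Pi x)$.

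Let $\tau=\min\{1,c_v/(1+2R\sqrt m)\}$. We draw $\xi=(\xi_0,\xi')$ from the cube $[-\tau,\tau]^{1+m}$, independently of $x$, and set

$$v_j=\xi_0-2\langle\theta_j,\xi'\rangle.$$

This disturbance satisfies As1–2. Writing $(q,w)=Y+\xi$, we have $y_j=q-2\langle\theta_j,w\rangle+\|\theta_j\|^2$. So it suffices to compare laws of $Y+\xi$.

For $\zeta=(s,b)\in\mathbb C^{1+m}$ with $\operatorname{Re}s<1/2$, Gaussian integration gives $Ee^{\zeta\cdot Y}=\mathcal L(\zeta)F_\pi(\zeta)$, where

$$\mathcal L(\zeta)=(1-2s)^{-d/2}\exp\frac{b\cdot b}{2(1-2s)},\qquad F_\pi(\zeta)=\int\exp\frac{b\cdot\Pi\mu+s\|\mu\|^2}{1-2s}\,d\pi.$$

For a law $\nu$ on the cube, write $V_\nu(\zeta)=\int e^{\zeta\cdot\xi}d\nu$. Let $\nu_0$ be the uniform law.

**Lemma 3.** Let $\pi_0,\pi_1$ be mixing measures on $\mathbb B$. Suppose that $T=F_{\pi_0}/F_{\pi_1}-1$ is analytic, with $|T|\le\eta$, on the polydisc $|s|\le1/4$, $\max_j|b_j|\le h^5$. Then for large $h$ there is a law $\nu_1$ on the cube such that the densities $f_0,f_1$ of $Y+\xi$ under $(\pi_0,\nu_0)$ and $(\pi_1,\nu_1)$ satisfy

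$$\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le e^{-(1-o(1))\Lambda}.$$

The $o(1)$ is uniform in $d$, $\mathcal E$, $\pi_0$ and $\pi_1$.

*Proof:* **(a) Construction.** Let $\mathcal I$ be the set of multi-indices $(i,\alpha)$ with $i<L$ and $\alpha_1,\ldots,\alpha_m<J$. Let $\mathcal P$ be the span of the monomials $\xi_0^i\xi'^\alpha$ with $(i,\alpha)\in\mathcal I$. The Taylor coefficients of $T$ satisfy $|T_{i\alpha}|\le\eta4^ih^{-5|\alpha|}$. Define a linear functional on $\mathcal P$ by

$$\ell(Q)=\sum_{i,\alpha}T_{i\alpha}\int\partial_{\xi_0}^i\partial_{\xi'}^\alpha Q\,d\nu_0.$$

For a polynomial $Q$ of degree at most $n$ on $[-\tau,\tau]$, the Markov brothers' inequality [18] implies $\|Q^{(i)}\|_\infty\le(n^2/\tau)^i\|Q\|_\infty/i!$. Applying it in each variable gives

$$|\ell(Q)|\le\eta\,e^{mJ^2/(\tau h^5)}\sum_{i<L}\frac{(4L^2/\tau)^i}{i!}\,\|Q\|_\infty\le\eta(CL)^L\|Q\|_\infty.$$

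Let $\phi\in\mathcal P$ represent $\ell$ in $L^2(\nu_0)$. The space $\mathcal P$ has an orthonormal basis of $LJ^m$ products of Legendre polynomials, each with squared sup norm at most $2L(2J)^m$. By (6),

$$\|\phi\|_\infty\le\eta(CL)^Lh^C\le1.$$

Also $\int\phi\,d\nu_0=\ell(1)=T(0)=0$. So $\nu_1=(1+\phi)\nu_0$ is a probability law, and it depends measurably on $T$.

**(b) The transforms are close.** Put $A=V_{\nu_1}-V_{\nu_0}$ and $B=TV_{\nu_0}$. For $(i,\alpha)\in\mathcal I$, both functions have the Taylor coefficient $\ell(\xi_0^i\xi'^\alpha)/(i!\,\alpha!)$. The transform of $f_1-f_0$ is $\mathcal LH$, where

$$H=F_{\pi_1}V_{\nu_1}-F_{\pi_0}V_{\nu_0}=F_{\pi_1}(A-B).$$

Let $1\le r\le h^5/2$. The bound $|A_{i\alpha}|\le1/(i!\,\alpha!)$ and Cauchy's estimate for $B$ give

$$|A_{i\alpha}|+|B_{i\alpha}|\le e^{1+2mr}(1/i!+\eta)\,4^i(2r)^{-|\alpha|}.$$

Sum over $(i,\alpha)\notin\mathcal I$, and use $\eta\le1/L!$ and $|F_{\pi_1}|\le e^{Cr}$. This yields

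$$|H(s,b)|\le e^{Cr}\Big(\frac{(4|s|)^L}{L!}+2^{-J}\Big)\qquad\text{for }|s|\le\tfrac18,\ \|b\|\le r. \tag{7}$$

**(c) A typical set.** Let

$$\mathcal G=\{(q,w):|q-d|\le C_0\sqrt{d\Lambda},\ \|w\|\le C_0\sqrt\Lambda\}.$$

For a large constant $C_0$, Gaussian and chi-square tail bounds show that its complement has mass at most $e^{-\Lambda}$ under both $f_0$ and $f_1$.

Put $d'=d-m$. For $x\sim\mathcal N(0,I_d)$, the density of $Y$ is

$$g(q,w)=\mathrm{const}\cdot(q-\|w\|^2)^{d'/2-1}e^{-q/2},\qquad q>\|w\|^2.$$

Within a bounded distance of $\mathcal G$, we have

$$t:=(q-\|w\|^2)/d'=1+O(\sqrt{\Lambda/d}),$$

and hence $\|\nabla\ln g\|\le C\sqrt\Lambda$ there.

Under the standard Gaussian law, $E(x\mid Y)=\Pi x$. Apply Jensen's inequality to the likelihood ratio $e^{\langle\mu,x\rangle-\|\mu\|^2/2}$. It shows that the density of $Y$ under $\pi_0$ is at least $g\,e^{-R\|w\|-R^2/2}$. Averaging over $\xi$, we obtain

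$$f_0\ge e^{-C\sqrt\Lambda}g\qquad\text{on }\mathcal G. \tag{8}$$

**(d) Inversion.** Fix $\mathbf y=(q,w)\in\mathcal G$, and put $\sigma=((1-1/t)/2,\ w/t)$. Tilting $\mathcal N(0,I_d)$ by $e^{\sigma\cdot Y}/\mathcal L(\sigma)$ gives $\mathcal N(w,tI_d)$.

Under the tilted law, the density of $Y$ at $\mathbf y$ equals $(2\pi t)^{-m/2}t^{-1}$ times the $\chi^2_{d'}$ density at $d'$. By Stirling's formula, this is at least $1/(C\sqrt d)$. Therefore

$$e^{-\sigma\cdot\mathbf y}\mathcal L(\sigma)\le C\sqrt d\,g(\mathbf y).$$

For a real frequency $\omega=(\omega_0,\omega')$, put $\varrho=(1+4t^2\omega_0^2)^{1/2}$ and $\beta=(\omega'+2\omega_0w)/\varrho$. The characteristic function of $Y$ under the tilted law has modulus

$$|\mathcal L(\sigma+\mathrm i\omega)|/\mathcal L(\sigma)=\varrho^{-d/2}e^{-t\|\beta\|^2/2}.$$

Since $d\omega=\varrho^m\,d\omega_0\,d\beta$, Fourier inversion gives

$$|f_1-f_0|(\mathbf y)\le C\sqrt d\,g(\mathbf y)\iint\varrho^{m-d/2}e^{-t\|\beta\|^2/2}\,|H(\sigma+\mathrm i\omega)|\,d\omega_0\,d\beta. \tag{9}$$

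At $(s,b)=\sigma+\mathrm i\omega$, we have $|1-2s|=\varrho/t$, $|z(s)|\le C$ and $\|b\|\le C\varrho(\sqrt\Lambda+\|\beta\|)$. The definitions of $F_\pi$ and $V_\nu$ then give $|H|\le e^{C(\sqrt\Lambda+\|\beta\|)}$ for all $\omega$. In particular, the integral converges, which justifies the inversion. We split the integral into three regions.

- If $|\omega_0|>2\sqrt{\Lambda/d}$, then $\varrho^{m-d/2}\le\varrho^{-2}\varrho^{-d/4}\le\varrho^{-2}e^{-\Lambda}$ for large $h$. This region contributes at most $e^{C\sqrt\Lambda-\Lambda}$.
- If $\|\beta\|>2\sqrt\Lambda$, then $e^{-t\|\beta\|^2/2+C\|\beta\|}\le e^{-\Lambda-\|\beta\|^2/8}$. This region also contributes at most $e^{C\sqrt\Lambda-\Lambda}$.
- Elsewhere $|s|\le C\sqrt{\Lambda/d}$ and $\|b\|\le C\sqrt\Lambda$, so (7) applies with $r=C\sqrt\Lambda$. By (6), $2^{-J}\le e^{-\Lambda}$.

Thus, on $\mathcal G$,

$$|f_1-f_0|\le\sqrt d\,e^{C\sqrt\Lambda}\Big(\frac{(C\Lambda/d)^{L/2}}{L!}+e^{-\Lambda}\Big)g.$$

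Use $(\sqrt{f_1}-\sqrt{f_0})^2\le(f_1-f_0)^2/f_0$ and (8) on $\mathcal G$, and the tail bound outside it. We get

$$\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le d\,e^{C\sqrt\Lambda}\Big(\frac{(C\Lambda/d)^L}{L!^2}+e^{-2\Lambda}\Big)+2e^{-\Lambda}.$$

Finally,

$$\frac{(C\Lambda/d)^L}{L!^2}\le\Big(\frac{C\ln(Ld)}{Ld}\Big)^L=e^{-(1-o(1))\Lambda},$$

and $d\,e^{C\sqrt\Lambda}=e^{o(\Lambda)}$ by (6). ■

### (4) Lower bound in Theorem 1

The *transcript* consists of the random inputs, probes, answers and output. Suppose that, for every choice of probes, two answering rules have one-step laws with $\int(\sqrt{f_1}-\sqrt{f_0})^2\le\vartheta$. By induction, their $N$-step transcripts have Hellinger affinity at least $(1-\vartheta/2)^N$. Hence their total variation distance satisfies

$$\mathrm{TV}\le\sqrt{N\vartheta}. \tag{10}$$

For large $h$ we always have $d\le e^{3h}$. In cases (a) and (b) below, assume that $d\ge h\ln h$. Then part (3) applies, and $\Lambda=(1+o(1))\Psi$. Fix $\gamma>0$ and an algorithm with $N\le e^{(1-\gamma)\Lambda}$ steps. We show that it is not $\varepsilon$-accurate for large $h$.

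**(a) The case $h=\kappa\ln(\sqrt d/\varepsilon)$.** For a unit vector $u$, let $\pi^u=\delta_{2\varepsilon u}$ if $k=1$, and $\pi^u=(\delta_{2\varepsilon u}+\delta_{-2\varepsilon u})/2$ otherwise.

Define a reference answering rule as follows. Given the probes, it uses $\nu_0$ and $\pi^{u'}$ for some unit $u'\perp\mathcal E$. Since $F_{\pi^{u'}}=e^{4\varepsilon^2z(s)}$, the choice of $u'$ is immaterial. Let $\mathrm Q$ be the resulting law of the transcript. It does not involve $u$.

Call a step *good for $u$* if $\|\Pi u\|\le h/\sqrt d$. Put $X=2\varepsilon\,b\cdot\Pi u/(1-2s)$. The ratio $F_{\pi^u}/F_{\pi^{u'}}$ equals $e^X$ for $k=1$, and $\cosh X$ otherwise. At a good step, $|X|\le Ch^6e^{-h/\kappa}$ on the polydisc of Lemma 3. Hence, on that polydisc,

$$|F_{\pi^{u'}}/F_{\pi^u}-1|\le C|X|^\kappa\le Ch^{12}e^{-h}\le\eta.$$

When the true measure is $\pi^u$, let the disturbance use the law $\nu_1$ of Lemma 3 at good steps, and $\nu_0$ at the others. Call the law of the transcript $\mathrm P_u$. Define $\mathrm P_u'$ in the same way, except that steps that are not good are answered by the reference rule.

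By Lemma 3 and (10), $\mathrm{TV}(\mathrm P'_u,\mathrm Q)=o(1)$ uniformly in $u$. Also, $\mathrm P_u$ and $\mathrm P'_u$ agree on transcripts in which every step is good. Therefore

$$\mathrm P_u\{W_1(\widehat\pi,\pi^u)>\varepsilon\}\ge\mathrm Q\{W_1(\widehat\pi,\pi^u)>\varepsilon,\ \text{all steps good for }u\}-o(1). \tag{11}$$

Now fix a transcript and draw $u$ uniformly from the sphere. For a unit vector $e$, the standard cap bound is $\Pr\{|\langle u,e\rangle|\ge a\}\le2e^{-da^2/2}$. So the probability that some step is not good is at most $2mNe^{-h^2/(2m)}$, which is $o(1)$ by (6).

If $\widehat\pi$ is within $\varepsilon$ of both $\pi^u$ and $\pi^{u_0}$, then $\min_\pm\|u\pm u_0\|\le1$, and so $|\langle u,u_0\rangle|\ge1/2$. Hence the fixed output is within $\varepsilon$ of $\pi^u$ with probability at most $2e^{-d/8}$.

Thus the average over $u$ of the right side of (11) tends to one. For some $u$, the algorithm fails with probability $1-o(1)$.

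**(b) The case $h=(2k-1)\ln(1/\varepsilon)$.** Place the mass $2^{2-2k}\binom{2k-1}{j}$ at $3\varepsilon je_1$ for $0\le j<2k$. Let $\pi_0$ collect the even $j$, and $\pi_1$ the odd $j$. Both are $k$-atomic probability measures on $\mathbb B$, and $W_1(\pi_0,\pi_1)\ge3\varepsilon$. For an $\varepsilon$-accurate algorithm, the two transcript laws must therefore have $\mathrm{TV}\ge1/2$.

The difference $\pi_0-\pi_1$ is a finite difference of order $2k-1$. For a smooth function $\psi$ of the first coordinate, this gives

$$\Big|\int\psi\,d(\pi_0-\pi_1)\Big|\le C\varepsilon^{2k-1}\max_{[0,6k\varepsilon]}|\psi^{(2k-1)}|. \tag{12}$$

Take $\psi(a)=\exp((a\,b\cdot\Pi e_1+sa^2)/(1-2s))$, with $(s,b)$ in the polydisc of Lemma 3. This function is bounded by $C$ for complex $|a|\le h^{-5}$, and $\varepsilon h^5\to0$. Cauchy's estimate and (12) give

$$|F_{\pi_0}-F_{\pi_1}|\le Ch^{10k}e^{-h},\qquad F_{\pi_1}=1+o(1).$$

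So Lemma 3 applies to every choice of probes. By (10), $\mathrm{TV}=o(1)$, and the algorithm is not $\varepsilon$-accurate.

**(c) The case $d<h\ln h$.** Here $\Psi=(2+o(1))h$ and $(2k-1)\ln(1/\varepsilon)=h-O(\ln h)$. Use the pair from (b) with zero disturbance, and reveal the data points.

The densities of the two mixtures relative to $\mathcal N(0,I_d)$ are at least $e^{-C(1+|x_1|)}$. By (12) with $\psi(a)=e^{ax_1-a^2/2}$, they differ by at most $C\varepsilon^{2k-1}e^{C|x_1|}$. So (10) holds with $\vartheta=C\varepsilon^{4k-2}$. Accuracy then requires $\ln N\ge2h-O(\ln h)$.

The three cases give $\ln N_\star\ge(1-o(1))\Psi$. Together with part (2) and $N_\star\le N_{\rm det}$, this proves Theorem 1. ■

### (5) Proof of Theorem 2

Replace steps 1–2 of Algorithm 1 as follows. For a direction $u$, draw $t^n$ uniformly from $\mathcal T$ and use the probe $t^nu$. Then

$$Z^n:=y^n-d-(t^n)^2=(\|x^n\|^2-d+v^n)-2t^n\langle u,x^n\rangle.$$

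Under As2–3, $t^n$ is independent of $(\mathscr F^{n-1},v^n,x^n)$. By (2), for $j<2k$, the variable $2k\,\mathcal K_j(t^n)(Z^n)^j$ has conditional mean $E\langle u,x\rangle^j$ given $\mathscr F^{n-1}$. Its second moment is at most $Cd^j$.

Since $\langle u,x\rangle$ is $\langle u,\mu\rangle$ plus an independent standard normal variable, the $M_j(u)$ are fixed linear combinations of these means. Use $Cd^{2k+1}e^{2h}$ points for each of the at most $Cd^2$ directions. By Chebyshev's inequality, all errors are at most $e^{-h}/C$ with probability at least $3/4$. This suffices by the first half of part (2). ■

## References

[1] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inform. Transm.*, vol. 26, no. 2, pp. 126–133, 1990.

[2] O. Granichin, "Procedure of stochastic approximation with disturbances at the input," *Autom. Remote Control*, vol. 53, no. 2, pp. 232–237, 1992.

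[3] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, no. 3, pp. 332–341, 1992.

[4] A. Akhavan, M. Pontil and A. B. Tsybakov, "Exploiting higher order smoothness in derivative-free optimization and continuous bandits," *NeurIPS*, 2020.

[5] Y. Singer and J. Vondrák, "Information-theoretic lower bounds for convex optimization with erroneous oracles," *NIPS*, 2015.

[6] A. Risteski and Y. Li, "Algorithms and matching lower bounds for approximately-convex optimization," *NIPS*, 2016.

[7] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov, "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517, 2026.

[8] G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837, 2026.

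[9] Y. Peng, Z. Tang and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550, 2026.

[10] A. Boiarov, O. Granichin and W. Hou, "Simultaneous perturbation stochastic approximation for clustering of a Gaussian mixture model under unknown but bounded disturbances," *Proc. IEEE Conf. on Control Technology and Applications*, 2017.

[11] A. A. Boiarov and O. N. Granichin, "Stochastic approximation algorithm with randomization at the input for unsupervised parameters estimation of Gaussian mixture model with sparse parameters," *Autom. Remote Control*, vol. 80, no. 8, 2019.

[12] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, no. 6A, 2018.

[13] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, no. 4, 2020; arXiv:1807.07237.

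[14] N. Doss, Y. Wu, P. Yang and H. H. Zhou, "Optimal estimation of high-dimensional Gaussian location mixtures," *Ann. Statist.*, vol. 51, no. 1, 2023; arXiv:2002.05818.

[15] A. Meister, "Deconvolving compactly supported densities," *Math. Methods Statist.*, vol. 16, no. 1, 2007.

[16] É. Gassiat, S. Le Corff and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," *Ann. Statist.*, vol. 50, no. 1, 2022.

[17] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, pp. 221–253, 1999.

[18] P. Borwein and T. Erdélyi, "Polynomials and Polynomial Inequalities." Springer, 1995.
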